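# In Large Dimension, Any Nonincreasing Curve Above the Normal One, and No Other, Is Possible for GMRES with Most Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ eigenvalues be prescribed in a fixed compact set not containing the origin, with a limiting distribution as $n\to\infty$. It is shown that complex matrices with these eigenvalues can make GMRES follow a given nonincreasing curve, at each fixed step and for a fraction of the right-hand sides tending to one, if and only if the curve is nowhere below that of the normal matrices. A lower curve occurs for at most an exponentially small fraction, whatever the matrix. The best exponent is found for finitely many steps of a positive curve, when the matrices have subexponential norm and the limiting distribution has more support points than there are steps.

## 1. Introduction

Let $A$ be a nonsingular complex $n$ by $n$ matrix and $b$ a unit vector. With a zero initial guess and in exact arithmetic, the GMRES algorithm [16] for $Ax=b$ produces residuals with

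$$\|r^k\|=\min\{\|p(A)b\| : p\in\mathcal P_k,\ p(0)=1\},\tag{1}$$

where $\mathcal P_k$ is the space of polynomials of degree at most $k$. By a *curve* we mean a sequence $1=f(0)\ge f(1)\ge\cdots\ge0$.

Greenbaum, Pták, and Strakoš [10], continuing [11], showed that any positive nonincreasing residual norms at steps $0,\dots,n-1$ can be combined with any nonzero eigenvalues. All the pairs $(A,b)$ that do this were parametrized in [1]. There are analogues for Ritz values [7], block GMRES [13], and weighted GMRES [14]. In these constructions the matrix and the right-hand side are made to fit each other, and nothing is asserted about other right-hand sides. The curves of a fixed tridiagonal Toeplitz matrix are studied in [4]. For shifted Gaussian random matrices and an independent right-hand side, the limiting curve is computed in [5].

We ask what remains of the theorem of [10] when the right-hand side cannot be chosen. *Given the eigenvalues, which curves can one matrix generate for most right-hand sides? For what fraction of the right-hand sides can it generate the other curves?*

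From now on $b$ is uniformly distributed on the unit sphere of $\mathbb C^n$. Let $\Omega\subset\mathbb C\setminus\{0\}$ be compact. For each $n$, let $\Lambda_n=(\lambda_1,\dots,\lambda_n)$ be a list of points of $\Omega$, and assume that the measures $\mu_n=n^{-1}\sum_j\delta_{\lambda_j}$ converge weakly to $\mu$. A curve $f$ is *typical* for a sequence of matrices $A_n$ if $\|r^k\|\to f(k)$ in probability for every fixed $k$. For a finite positive measure $\nu$ on $\Omega$, put

$$\varphi_\nu(k)=\min\Big\{\Big(\int|p|^2\,d\nu\Big)^{1/2} : p\in\mathcal P_k,\ p(0)=1\Big\}.\tag{2}$$

The curve $\varphi_\mu$ is typical for normal matrices with eigenvalues $\Lambda_n$.

We prove that $f$ is typical for some matrices with eigenvalues $\Lambda_n$ exactly when $f\ge\varphi_\mu$. In this limit, nonnormality can delay convergence for most right-hand sides in any prescribed way, but it cannot accelerate it.

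Section 2 contains the construction, and section 3 the converse, which is the harder part. The usual comparison with a normal matrix loses the condition number of the eigenvectors. The bound $\|p(A)b\|\ge|p(\lambda)|\,|y^*b|$, with $y$ a unit left eigenvector, loses a factor of order $\sqrt n$. Theorem 3.1 gives a lower bound for every matrix, with a constant arbitrarily close to one, at the price of omitting $O(k^4\log n)$ eigenvalues. Section 4 gives the exponent of the largest possible fraction for curves that go below $\varphi_\mu$, under the additional assumptions stated in the abstract.

## 2. Constructing a matrix with a given convergence curve for most right-hand sides

Fix a curve $f$ and a number of steps $K\ge1$, and write

$$F(A,\varepsilon)=\Pr\big(\,|\,\|r^k\|-f(k)|<\varepsilon\ \text{ for } k=1,\dots,K\big).\tag{3}$$

The first $K$ residual norms depend only on the Hermitian form $p\mapsto\|p(A)b\|^2$ on $\mathcal P_K$. For any positive semidefinite form $G$ on $\mathcal P_K$, let $\rho_G(k)$ be the minimum of $G(p)^{1/2}$ over $p\in\mathcal P_k$ with $p(0)=1$. This is a continuous function of $G$ wherever $G$ is positive definite.

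We first find a form with the desired curve, and then a matrix with that form. The first step is stated in the generality needed in section 4.

**Lemma 2.1.** *Let $\varepsilon>0$, and let $\varphi_\nu(k)\le f(k)$ for $k=0,\dots,K$, so that $\nu(\Omega)\le1$. There are linear functionals $\ell_0,\dots,\ell_K$ on $\mathcal P_K$, with $\ell_k(1)=0$ for $k\ge1$, such that*

$$G(p)=\int|p|^2\,d\nu+\sum_{k=0}^K|\ell_k(p)|^2\tag{4}$$

*is positive definite, $G(1)=1$, and $|\rho_G(k)-f(k)|<\varepsilon$ for $k\le K$. If $\nu(\Omega)=1$, then $\ell_0=0$. Otherwise $\ell_0,\dots,\ell_K$ are linearly independent.*

*Proof.* Let $\chi_0=1$. For $k\ge1$ choose $\chi_k$ of exact degree $k$ with $\chi_k(0)=1$ and $\int|\chi_k|^2d\nu<(f(k)+\varepsilon)^2$, by perturbing a minimizer in (2) if necessary. Expand $p=\sum_k\alpha_k(p)\chi_k$. Set $\ell_k=\sqrt{t_k}\,\alpha_k$, where $t_0=1-\nu(\Omega)$ and $t_1,\dots,t_K>0$ remain to be chosen. Then $G(1)=1$, $G$ is positive definite, and $\rho_G(k)$ depends only on $t_0,\dots,t_k$.

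Suppose $t_1,\dots,t_{k-1}$ have been chosen. For small $t_k$ we have $\rho_G(k)\le G(\chi_k)^{1/2}<f(k)+\varepsilon$. As $t_k\to\infty$, the minimizers stay bounded and their coefficients $\alpha_k$ tend to zero. Hence $\rho_G(k)\to\rho_G(k-1)>f(k)-\varepsilon$. By continuity some $t_k$ gives $|\rho_G(k)-f(k)|<\varepsilon$. ∎

Assume that $f\ge\varphi_\mu$, and apply the lemma with $\nu=\mu$. Each term $|\ell_k(p)|^2$ will be produced by small blocks that together use few of the eigenvalues.

Let $\ell$ be one of $\ell_1,\dots,\ell_K$, and let $z_0,\dots,z_K$ be any points of $\Omega$. Since $\ell(1)=0$, Newton's interpolation formula gives

$$\ell(p)=\sum_{j=0}^{K-1}c_j\,p[z_0,\dots,z_j,z_K],\qquad c_j=\ell\Big((z-z_K)\prod_{i<j}(z-z_i)\Big),$$

where the brackets denote divided differences. The $c_j$ are bounded independently of the points.

Let $T$ be the upper triangular matrix, indexed from $0$ to $K$, with

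$$T_{jj}=z_j,\qquad T_{j,j+1}=1\quad(j\le K-2),\qquad T_{jK}=c_j\quad(j\le K-1),$$

and zeros elsewhere. The $(0,K)$ entry of $p(T)$ is a sum over increasing index paths from $0$ to $K$. Each path contributes the product of the entries along it, times the divided difference of $p$ at its diagonal entries [9, §11.1]. This entry is therefore $\ell(p)$.

For $h\ge1$ put $T_h=DTD^{-1}$, with $D=\operatorname{diag}(h,1,\dots,1,h^{-1})$. The similarity multiplies the $(0,K)$ entry by $h^2$ and every other entry by at most $h$. Writing $|p|$ for the Euclidean norm of the coefficients of $p$, we obtain

$$\|p(T_h)\|_F^2=h^4|\ell(p)|^2+O(h^2)|p|^2,$$

uniformly in the points $z_j$.

Let $h^4\ge K(K+1)$ and $m=\lfloor n/h^4\rfloor$. For each of $\ell_1,\dots,\ell_K$ form $m$ such blocks, using disjoint parts of the list $\Lambda_n$. Let $A_n$ be the direct sum of these blocks and the diagonal matrix of the unused eigenvalues. Then

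$$\frac1n\|p(A_n)\|_F^2=\int|p|^2d\mu_n+\frac{mh^4}{n}\sum_{k=1}^K|\ell_k(p)|^2+O(h^{-2})|p|^2.\tag{5}$$

If we fix a large $h$ and then take $n$ large, this form is as close to $G$ as we wish. With $h$ fixed, $\|A_n\|$ and $\|A_n^{-1}\|$ are bounded.

By Lévy's concentration inequality on the sphere, for matrices $M$ of bounded norm and fixed $\eta>0$,

$$\Pr\big(|b^*Mb-n^{-1}\operatorname{tr}M|>\eta\big)\le e^{-cn}\tag{6}$$

for some $c>0$ and all large $n$. Apply this to $M=(A_n^i)^*A_n^j$, $0\le i,j\le K$. Outside a set of exponentially small probability, the form $\|p(A_n)b\|^2$ is close to (5), and hence to $G$. This establishes the first assertion below.

**Theorem 2.2.** *Let $f$ be a curve with $f\ge\varphi_\mu$. For every $K$ and $\varepsilon>0$ there are $c>0$ and matrices $A_n$ with eigenvalues $\Lambda_n$ such that $F(A_n,\varepsilon)\ge1-e^{-cn}$ for all large $n$. They are block diagonal, with blocks of order at most $K+1$, and their condition numbers are bounded independently of $n$.*

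*Consequently, $f$ is typical for some sequence of matrices with eigenvalues $\Lambda_n$.*

For the last assertion, use the matrices for $K=j$ and $\varepsilon=1/j$ when $n_j\le n<n_{j+1}$, choosing $n_j$ so large that $F\ge1-1/j$ there. The condition numbers of this sequence need not be bounded. If $f(k)\to0$, monotonicity shows that $\sup_k|\,\|r^k\|-f(k)|\to0$ in probability, so the whole convergence history is prescribed.

## 3. Characterization of all the curves that can be generated for most right-hand sides

Schur's inequality says that $\|q(A)\|_F^2\ge\sum_j|q(\lambda_j)|^2$. Together with (6), it gives the converse of Theorem 2.2 for matrices of bounded norm.

In general, however, the Frobenius norm does not control (1). Large entries in one row of $p(A)$ can dominate $\|p(A)\|_F$, while a single linear condition on $p$ removes them from $p(A)b$. Since GMRES chooses $p$ after seeing $b$, we need an inequality that holds for all polynomials at once.

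**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $A$ be any complex $n$ by $n$ matrix, with eigenvalues $\lambda_1,\dots,\lambda_n$. Let $k\ge1$ and $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, for every $q\in\mathcal P_k$ there is a set $J$ of at most $Ck^4\varepsilon^{-2}\log(2n/\delta)$ indices such that*

$$\|q(A)b\|^2\ge\frac{1-\varepsilon}{n}\sum_{j\notin J}|q(\lambda_j)|^2.\tag{7}$$

The proof uses two classical facts about real polynomials $Q$ on $\mathbb R^s$.

* If $Q$ is homogeneous of degree $m$ and $|Q|\le1$ on the unit sphere, then $\|\nabla Q\|\le m$ there (Kellogg [12]). Applying linear functionals extends this to directional derivatives of polynomials with values in a normed space.
* If $\deg Q\le m$ and $E$ is a subset of positive measure of a convex body $V$, then $\sup_V|Q|\le(4s\,|V|/|E|)^m\sup_E|Q|$ (Brudnyi and Ganzburg [3]).

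We also use Auerbach's choice of a basis. From a compact spanning subset of a finite-dimensional space, choose a basis whose determinant has maximal modulus. By Cramer's rule, every element of the subset then has coordinates of modulus at most one.

The next lemma removes the dependence on $\|A\|$.

**Lemma 3.2.** *Let $\mathcal A=\{q(A):q\in\mathcal P_k\}$ and $d=\dim\mathcal A$. There are a norm $N$ on $\mathcal A$, an orthogonal projector $\Pi$, and a nonsingular matrix $X$, none depending on $b$, such that for all $B\in\mathcal A$,*

$$\|\Pi B\|\le N(B),\qquad\|XBX^{-1}\|\le N(B),\qquad\operatorname{rank}(XBX^{-1}-\Pi B)\le2d^3.\tag{8}$$

*Moreover, with probability at least $1-\delta$,*

$$N(B)\le L\|Bb\|\quad\text{for all }B\in\mathcal A,\qquad\text{where } L=16d^7(8nd/\delta)^{2d}.\tag{9}$$

*Proof.* The matrices $I,A,\dots,A^{d-1}$ form a basis of $\mathcal A$.

*Step 1: Arnoldi polynomials without denominators.* For $0\le j<d$ and $v\in\mathbb C^n$, let $P_j(v)\in\mathcal A$ be the formal determinant whose first $j$ rows are

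$$\big((A^iv)^*v,\ (A^iv)^*Av,\ \dots,\ (A^iv)^*A^jv\big),\qquad i=0,\dots,j-1,$$

and whose last row is $(I,A,\dots,A^j)$. Put $R_j(v)=P_j(v)v$. Both $P_j$ and $R_j$ are homogeneous polynomials in $(\operatorname{Re}v,\operatorname{Im}v)$ of degree less than $2d$.

The vector $R_j(v)$ is orthogonal to $v,\dots,A^{j-1}v$, so $R_0(v),\dots,R_{d-1}(v)$ are mutually orthogonal. They are all nonzero when $v,\dots,A^{d-1}v$ are independent, which holds for some $v$. Whenever they are all nonzero, the $P_j(v)$ form a basis of $\mathcal A$. Multiply each $P_j$ by a constant so that

$$\max_{\|v\|=1}\|R_j(v)\|=1.$$

Make Auerbach's choice of a basis $B_1,\dots,B_d$ from the set $\{P_j(v):0\le j<d,\ \|v\|=1\}$. Let $[B]$ denote the largest modulus of a coordinate of $B$ in this basis. Then $[P_j(v)]\le1$ for all unit vectors $v$.

*Step 2: two identities.* Write $B_i=P_j(v_i)$ with $\|v_i\|=1$ and $j=j(i)$. Let $P'$ and $R'$ be the derivatives of $P_j$ and $R_j$ at $v_i$ in a direction $x\in\mathbb C^n$. Kellogg's inequality gives $[P']\le2d\|x\|$ and $\|R'\|\le2d\|x\|$.

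Differentiate $R_j(v)=P_j(v)v$. Then multiply the result by $B_i$, which commutes with $P'\in\mathcal A$. This gives

$$B_ix=R'-P'v_i,\qquad B_i^2x=B_iR'-P'R_j(v_i).\tag{10}$$

Put $Z_i=B_i/(4d^2)$, and expand $P'$ in the basis $B_l$ in the second identity. Since $2d+2d^2\le4d^2$, we find that for every $x$ and $i$ there are vectors $y,y_1,\dots,y_d$ with

$$Z_ix\in y+\mathcal Av_i,\qquad\|y\|\le\|x\|,\tag{11}$$

$$Z_i^2x=\sum_lZ_ly_l,\qquad\sum_l\|y_l\|\le\|x\|.\tag{12}$$

*Step 3: a norm in which the $Z_i$ are contractions.* Define

$$\|x\|_*=\inf\Big\{\sum_\alpha\|x_\alpha\| : x=\sum_\alpha Z^\alpha x_\alpha\Big\},$$

where the sums are finite and $Z^\alpha$ runs over the monomials in the commuting matrices $Z_i$, including $I$.

By (12), a term with a repeated factor can be replaced by terms of lower degree without increasing $\sum\|x_\alpha\|$. Only the finitely many square-free monomials are therefore needed, and $\|\cdot\|_*$ is a norm. By definition, $\|Z_ix\|_*\le\|x\|_*\le\|x\|$.

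Let $W$ be the span of the vectors $A^sv_i$ with $0\le s\le d(d-1)$ and $1\le i\le d$. Then $\dim W\le d^3$. Let $\Pi$ be the orthogonal projector onto $W^\perp$. A square-free monomial has at most $d$ factors, each of degree at most $d-1$ in $A$. Repeated use of (11) shows that it maps $x$ into $y+W$ for some $y$ with $\|y\|\le\|x\|$. Hence

$$\|\Pi x\|\le\|x\|_*\le\|x\|.\tag{13}$$

*Step 4: the similarity.* Make Auerbach's choice of a basis from the unit ball of $(W,\|\cdot\|_*)$. Let $X$ map it onto an orthonormal basis of $W$, and let $X$ be the identity on $W^\perp$. For $w\in W$ we then have

$$\|Xw\|\le d^{3/2}\|w\|_*,\qquad\|w\|_*\le d^{3/2}\|Xw\|.$$

If $x=w+\Pi x$, then (13) gives $\|w\|_*\le2\|x\|_*$. It follows that

$$\|Xx\|^2\le(4d^3+1)\|x\|_*^2,\qquad\|x\|_*^2\le(d^3+1)\|Xx\|^2.$$

Thus $\|XZ_iX^{-1}\|\le4d^3$. Also $\|\Pi Z_i\|\le1$ by (13). The two norm bounds in (8) now hold with $N(B)=16d^6[B]$. The rank bound follows from

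$$XBX^{-1}-\Pi B=(X-\Pi)BX^{-1}+\Pi B(X^{-1}-I),$$

since $X-\Pi$ and $X^{-1}-I$ vanish on $W^\perp$.

*Step 5: the random vector.* Choose a unit vector $y$ such that $Q=\operatorname{Re}y^*R_j$ has maximum $1$ on the unit ball of $\mathbb R^{2n}$. Apply the Brudnyi–Ganzburg inequality to

$$E=\{tv:0\le t\le1,\ \|v\|=1,\ \|R_j(v)\|<\tau\}.$$

It gives $\Pr(\|R_j(b)\|<\tau)\le8n\tau^{1/(2d)}$.

Take $\tau=(\delta/(8nd))^{2d}$. With probability at least $1-\delta$, all the $\|R_j(b)\|$ are at least $\tau$. In that case every $B\in\mathcal A$ can be written as $\sum_j\beta_jP_j(b)$, and orthogonality gives

$$[B]\le\sum_j|\beta_j|\le\sqrt d\,\|Bb\|/\tau.$$

This proves (9). ∎

The first identity in (10) is a quantitative version of a known principle: operators that are linearly dependent at every vector have a nontrivial combination of small rank (see [2]). The norm in Step 3 adapts the renorming of a bounded semigroup in [15].

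We need one more inequality. For any polynomials $q_0,\dots,q_m$,

$$\det\Big(\sum_iq_i(A)^*q_i(A)\Big)\ge\prod_{j=1}^n\sum_i|q_i(\lambda_j)|^2.\tag{14}$$

To see this, take $A$ in upper triangular Schur form and stack the matrices $q_i(A)$. The left side is the Gram determinant of the columns. Column $j$ has the entries $q_i(\lambda_j)$ in rows where all earlier columns vanish. Its squared distance from their span is therefore at least the $j$th factor on the right.

*Proof of Theorem 3.1.* It suffices to treat $\varepsilon\le1/2$, with failure probability $3\delta$ and with $(1+\varepsilon)^{-3}$ in place of $1-\varepsilon$.

The ball $\{B\in\mathcal A:N(B)\le L\}$ contains a $1/n$-net $\mathcal N$ in the norm $N$ with at most $(3nL)^{2d}$ elements. Put

$$u=\log(|\mathcal N|/\delta),\qquad\Delta=5+u+2d^3\log(1+L^2),\qquad t=\Delta/\varepsilon.$$

Since $d\le\min(2k,n)$, we have $\log(2/\delta)\le\Delta\le C_1k^4\log(2n/\delta)$ with $C_1$ absolute. If $n\le8\Delta/\varepsilon^2$, let $J$ contain all indices. Assume from now on that $n>8\Delta/\varepsilon^2$, so that $t\le n/2$.

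Write $b=g/\|g\|$, where $g$ is a standard complex Gaussian vector, and let $\Psi(M)=\log\det(I+M^*M)$. For a fixed matrix $M$ we have $\mathbb E\,e^{-\|Mg\|^2}=e^{-\Psi(M)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\Psi(\Pi B_0)\le\|\Pi B_0g\|^2+u\quad\text{for all }B_0\in\mathcal N.\tag{15}$$

Also $|\,\|g\|^2-n|\le\varepsilon n$, except with probability at most $2e^{-n\varepsilon^2/4}\le\delta$. Suppose that this, (9), and (15) all hold.

Let $B=q(A)$. If $B=0$, then (7) is trivial. Otherwise $Bg\ne0$ by (9), and we scale $q$ so that $\|Bg\|^2=t$. Then $\|Bb\|\le1$, so $N(B)\le L$. Choose $B_0=q_0(A)\in\mathcal N$ with $N(B-B_0)\le1/n$. By (8),

$$|q(\lambda_j)-q_0(\lambda_j)|\le1/n,\qquad\|\Pi B_0g\|^2\le\big(\sqrt t+\sqrt{2/n}\big)^2\le t+4.$$

The rank bound in (8) gives $\sigma_{j+2d^3}(XB_0X^{-1})\le\sigma_j(\Pi B_0)$ for the singular values. The function $x\mapsto\log(1+x^2)$ has Lipschitz constant one. Applying (14) to the matrix $XAX^{-1}$ and the polynomials $1$ and $q_0$, we get

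$$\begin{aligned}\sum_j\log(1+|q(\lambda_j)|^2)&\le1+\Psi(XB_0X^{-1})\\&\le1+\Psi(\Pi B_0)+2d^3\log(1+L^2)\\&\le t+\Delta=(1+\varepsilon)t.\end{aligned}$$

Let $J=\{j:|q(\lambda_j)|^2>\varepsilon\}$. Since $\log(1+x)\ge\min(x,\varepsilon)/(1+\varepsilon)$ for $x\ge0$,

$$\varepsilon|J|+\sum_{j\notin J}|q(\lambda_j)|^2\le(1+\varepsilon)^2t.$$

Hence $|J|\le4\Delta/\varepsilon^2$. Finally, $t=\|g\|^2\|Bb\|^2\le(1+\varepsilon)n\|Bb\|^2$, which gives the required inequality. ∎

We can now answer the first question of the introduction.

**Theorem 3.3.** *Let $\Lambda_n$ and $\mu$ be as in section 1. A curve $f$ is typical for some sequence of matrices with eigenvalues $\Lambda_n$ if and only if $f(k)\ge\varphi_\mu(k)$ for all $k$.*

*Moreover, if $k\ge1$ and $0\le\gamma<\varphi_\mu(k)$, there is $c>0$ such that, for all large $n$, every matrix with eigenvalues $\Lambda_n$ satisfies $\Pr(\|r^k\|\le\gamma)\le e^{-cn}$.*

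*Proof.* By Theorem 2.2, only the last assertion needs proof. Since $\varphi_\mu(k)>0$ and $0\notin\Omega$, the support of $\mu$ has more than $k$ points. The form $\int|q|^2d\mu$ is therefore positive definite on $\mathcal P_k$. Fix a small $\varepsilon>0$. For some $C'$, all large $n$, and all $q\in\mathcal P_k$,

$$\max_\Omega|q|^2\le C'\int|q|^2d\mu,\qquad\int|q|^2d\mu_n\ge(1-\varepsilon)\int|q|^2d\mu.$$

Use Theorem 3.1 with $\delta=e^{-cn}$, taking $c$ so small that $|J|\le\varepsilon n/C'$ for large $n$. It yields $\|r^k\|^2\ge(1-\varepsilon)(1-2\varepsilon)\varphi_\mu(k)^2$, which exceeds $\gamma^2$ if $\varepsilon$ is small enough. ∎

For normal matrices, (6) applied to $M=p(A)^*p(A)$, with $p$ a minimizer in (2), gives the matching upper bound. So $\varphi_\mu$ is indeed their typical curve.

Since $\varphi_\mu(1)=0$ exactly when $\mu$ is a point mass, *every curve can be made typical if and only if the eigenvalues cluster at a single point*, in the sense that $\mu$ is a point mass.

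The Gaussian matrices of [5] illustrate the inequality. Their limiting eigenvalue distribution is uniform on the disc $|z-1|\le\sigma<1$. Their curve has $f(k)^{-2}=\sum_{j\le k}\sigma^{-2j}$, whereas $\varphi_\mu(k)^{-2}=\sum_{j\le k}(j+1)\sigma^{-2j}$.

Theorem 3.1 also applies when $k$ grows with $n$. Suppose, for example, that the eigenvalues are equally spaced on the circle $|z-1|=\sigma<1$. For $k<n$ the polynomials $(1-z)^j$, $j\le k$, are orthogonal with respect to $\mu_n$, and $|q(\lambda_i)|^2\le(k+1)\int|q|^2d\mu_n$ for $q\in\mathcal P_k$. If $k^5\log n=o(n)$, every matrix with these eigenvalues therefore satisfies

$$\|r^k\|^2\ge(1-o(1))\Big/\sum_{j\le k}\sigma^{-2j}$$

with probability tending to one. The error here is relative, although the bound is exponentially small in $k$.

## 4. The fraction of right-hand sides for which the other curves can be generated

Fix $K$ and a curve $f$ with $f(K)>0$. Call a continuous function $w:\Omega\to(0,\infty)$ *admissible* if $\varphi_{w\mu}(k)\le f(k)$ for $k=0,\dots,K$. Define

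$$I(f)=\inf\Big\{-\int\log w\,d\mu : w\text{ admissible}\Big\}.\tag{16}$$

The condition for $k=0$ says that $\int w\,d\mu\le1$, so $I(f)\ge0$ by Jensen's inequality. Small constants are admissible, so $I(f)<\infty$. The quantity minimized is a reversed relative entropy, familiar as a large deviation rate for the spectral measures of random unitary and Hermitian matrices [8].

**Theorem 4.1.** *Let $f(K)>0$, and let the support of $\mu$ have more than $K$ points. Let $a_n\to\infty$ with $\log a_n=o(n)$. Let $F_n(\varepsilon)$ be the supremum of $F(A,\varepsilon)$ over all matrices with eigenvalues $\Lambda_n$ and $\|A\|\le a_n$. Then*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac{\log F_n(\varepsilon)}n=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{\log F_n(\varepsilon)}n=-I(f).$$

*Proof. Lower bound.* Let $w$ be admissible. After multiplying $w$ by a constant slightly less than one, we may assume that $\nu=w\mu$ has mass less than one. Take $G$ from Lemma 2.1, and identify $\mathcal P_K$ with $\mathbb C^{K+1}$ by $p\mapsto(\ell_0(p),\dots,\ell_K(p))$.

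As in the companion matrix construction of [10], let $T$ be multiplication by $z$ modulo $\prod_{j\le K+1}(z-\lambda_j)$. Let $v$ correspond to the polynomial $1$. Then

$$\|p(T)v\|^2=\sum_k|\ell_k(p)|^2\quad(p\in\mathcal P_K),\qquad\|v\|^2=1-\int w\,d\mu.$$

The matrix $A=T\oplus\operatorname{diag}(\lambda_{K+2},\dots,\lambda_n)$ has eigenvalues $\Lambda_n$, and its norm is bounded independently of $n$.

Again write $b=g/\|g\|$. Let $\mathbb Q$ be the complex Gaussian law with mean $\sqrt n\,v\oplus0$ and covariance $I\oplus\operatorname{diag}(w(\lambda_j))_{j\ge K+2}$. If $g$ has law $\mathbb Q$, the law of large numbers shows that the form $n^{-1}\|p(A)g\|^2$ converges to $G$ in probability. Since $G(1)=1$, the event in (3) has $\mathbb Q$-probability tending to one. Under the same law,

$$\frac1n\log\frac{d\mathbb Q}{d\Pr}\longrightarrow\|v\|^2+\int(w-1-\log w)\,d\mu=-\int\log w\,d\mu$$

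in probability. Hence $\liminf n^{-1}\log F(A,\varepsilon)\ge\int\log w\,d\mu$. Now take the supremum over $w$.

*Upper bound.* Let $M$ be positive definite. The sector of the unit ball lying over $\{b:b^*Mb\le1\}$ is contained in the ellipsoid $x^*Mx\le1$. Comparing volumes gives $\Pr(b^*Mb\le1)\le1/\det M$. So if one of the polynomials $q_i$ is a nonzero constant, (14) gives

$$\Pr\Big(\sum_i\|q_i(A)b\|^2\le1\Big)\le\exp\Big(-n\int\log\sum_i|q_i|^2\,d\mu_n\Big).\tag{17}$$

In both uses below, the integrands form a bounded equicontinuous family. We may thus replace $\mu_n$ by $\mu$ at the cost of a uniform factor $e^{o(n)}$.

We have $\|q(A)\|\le(K+1)a_n^K|q|$ for $q\in\mathcal P_K$ and large $n$. Hence every bounded subset of $\mathcal P_K$ contains a net of $e^{o(n)}$ points that approximates $q(A)$ to any fixed accuracy, for all the matrices considered.

First we exclude large GMRES polynomials. Suppose that a minimizer in (1), at some step $k\le K$, has $|p|>\beta$. Then some point $q$ of a net of the sphere $|q|=1$ has $\|q(A)b\|\le2/\beta$. By (17), this has probability at most

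$$\exp\Big(-n\min_{|q|=1}\int\log\big(\tfrac12+\tfrac18\beta^2|q|^2\big)\,d\mu+o(n)\Big).$$

No nonzero $q\in\mathcal P_K$ vanishes on the support of $\mu$. By monotone convergence and compactness, the minimum tends to infinity with $\beta$. Fix $\beta$ so that it exceeds $I(f)$.

On the rest of the event in (3), there are net points $p_k\in\mathcal P_k$ with

$$p_k(0)=1,\qquad|p_k|\le\beta,\qquad\|p_k(A)b\|\le f(k)+2\varepsilon,\qquad k=1,\dots,K.$$

There are $e^{o(n)}$ such tuples. Fix one, set $p_0=1$, and define

$$\theta=\max_{0\le k\le K}\frac{(f(k)+2\varepsilon)^2+\varepsilon}{f(k)^2},\qquad Y_k=\frac{|p_k|^2+\varepsilon}{\theta f(k)^2}.$$

For any convex combination $Y$ of $Y_0,\dots,Y_K$, inequality (17) bounds the probability for this tuple by $\exp(-n\int\log Y\,d\mu+o(n))$.

Choose $Y$ to maximize $\int\log Y\,d\mu$. Differentiating toward $Y_k$ gives $\int(Y_k/Y)\,d\mu\le1$, which is the optimality condition for log-optimal portfolios [6, Chapter 16]. Thus $w=1/(\theta Y)$ satisfies $\int|p_k|^2w\,d\mu\le f(k)^2$ for all $k\le K$, and so it is admissible. Therefore

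$$\int\log Y\,d\mu\ge I(f)-\log\theta.$$

Summing over the tuples gives $\limsup n^{-1}\log F_n(\varepsilon)\le-I(f)+\log\theta$, and $\theta\to1$ as $\varepsilon\to0$. ∎

Theorem 3.3 needs no bound on the norm, but Theorem 4.1 is false without one. To see this, let $a=1/8$ and $h=4^n$. Define $Se_j=s_je_{j+1}$, with indices modulo $n$, where

$$s_2=s_4=ah,\qquad s_3=a/h,\qquad s_j=a\ \text{ otherwise}.$$

The product of the weights is $2^{-n}$, so the eigenvalues of $A=I-S$ are equally spaced on $|z-1|=1/2$.

The event $|g_1|\le1/n$, $|g_2|\ge1$, $|g_4|\le1/h$ has probability $16^{-n}e^{-o(n)}$. Condition on it, and put $c=-ag_1/g_2$, so that $c\to0$. The only exponentially large component of $Sg$ or $S^2g$ is the third, and it cancels in $(S^2+cS)g$. The vectors $b$, $Sb$, and $(S^2+cS)b$ have asymptotically orthogonal directions, and their norms tend to $1$, $\infty$, and $a^2$. The first two residual norms therefore tend to

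$$f(1)=1,\qquad f(2)=(1+a^{-4})^{-1/2}\le a^2.$$

On the other hand, for every $\zeta\ne0$,

$$\int\log|1-z/\zeta|\,d\mu(z)=\log\frac{\max(|\zeta-1|,1/2)}{|\zeta|}\ge-\log3.$$

If $w$ is admissible, some $p\in\mathcal P_2$ with $p(0)=1$ has $\int|p|^2w\,d\mu\le a^4$. Jensen's inequality then gives $\int\log w\,d\mu\le4\log(3a)$. Thus $e^{-I(f)}\le(3/8)^4<1/50$, although this curve occurs for a fraction at least $16^{-n}e^{-o(n)}$ of the right-hand sides.

## 5. Conclusions and open questions

When the right-hand side is chosen together with the matrix, the eigenvalues place no restriction on the convergence curve [10]. For most right-hand sides, at fixed steps and in the limit considered here, they impose exactly one: GMRES is no faster than it is for a normal matrix. Every slower curve can be made typical, and a curve that is faster at some step is exponentially rare for every matrix.

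Three questions remain open. We do not know the smallest power of $k$ that can replace $k^4$ in Theorem 3.1. We have not determined which curves can be typical when the number of steps is proportional to $n$. Finally, the example in section 4 shows that exponentially large matrices can make a fast curve less rare than (16) predicts, and the best exponent over all matrices is unknown.
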